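# Combining Predictions of Insurance Claims under Several Measures of Accuracy at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Different measures of accuracy favor different predictions of insurance claims. This paper asks whether one combined prediction can match the winner under every measure. Only two moments of the claim cost are assumed. First, weighted averaging cannot do so, even with infinite data and a monotone recalibration. Second, a one-parameter nonlinear combination, which we call rank transfer, inherits the mean square error of any given prediction and the Gini index of any other. The price from $n$ policies can be paid entirely in the Gini index, where it is of order $n^{-1/2}$. If the covariate distribution is known and ties may be broken at random, it can instead be paid entirely in mean square error, where it is of order $n^{-1}$. No method avoids both prices. Third, for $K$ candidates, a single positive premium attains the minimax rates for the Gini index, mean square error, rebalanced mean square error and total cost error simultaneously. Fourth, this premium has a smaller mean square error than every candidate when the measures disagree substantially about the winner. Mean absolute error cannot be added to the list.

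## 1. Introduction

An insurer uses a predicted claim cost to rank policies, to price each of them, and to forecast the total cost of the portfolio. These tasks are judged by different measures, but only one premium can be charged. The data are also difficult: most policies have no claim, and the remaining costs are heavy-tailed.

Ye et al. (2022) documented the resulting conflict on auto insurance data. Of their thirteen candidate predictions, the one with by far the highest Gini index had the worst root-mean-square error. They compared combination methods under five measures and advised using at least two, including the Gini index. Their risk bound for ARM-Tweedie covers squared error only.

Most of the theory of model combination likewise treats one measure at a time. For squared error and related losses, the optimal cost of combining $K$ candidates is of order $\log K/n$ (Yang 2001; Tsybakov 2003; Audibert 2009; Høgsgaard et al. 2026). Mendelson (2019) allowed heavy tails. Clémençon et al. (2008) and Robbiano (2013) studied selection and aggregation for ranking. Sculley (2010) optimized a weighted sum of regression and ranking losses, and Menon et al. (2012) recalibrated a learned ranking. Wüthrich (2023) showed that the Gini index is a consistent criterion among auto-calibrated predictions.

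Closest to our question is the work on matching several benchmarks with one prediction. Chernov and Vovk (2009) and Liu et al. (2026) treated families of mixable losses. Omnipredictors (Gopalan et al. 2022, 2023) cover large classes of losses, and near-optimal deterministic versions exist for binary responses (Gibbs and Tibshirani 2025; Noarov and Roth 2026). Globus-Harris et al. (2024) combined models for constrained decisions. We borrow from this literature the idea of making the residual uncorrelated with the difference between two decisions. However, the Gini index is not an average of losses over policies. Moreover, controlling residual correlations up to an additive error leaves a loss of order at least $n^{-1/2}$ in the resulting guarantee. To our knowledge, no earlier method attains the optimal rates for squared error and the Gini index together, or preserves a given Gini index exactly at a cost of order $1/n$ in squared error.

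This paper makes three contributions. First, we show that weighting the candidates is insufficient. Second, we determine the price of inheriting the squared error of one prediction and the Gini index of another. Third, we construct a combination that is minimax optimal under four of the five measures of Ye et al. at once. These results address the following questions. Must the combination method depend on the measure? What does a second measure cost? Can combining help when one candidate dominates in the Gini index?

Section 2 gives the setting and the measures. Section 3 examines the limits of weighted averages and of mean absolute error. Section 4 presents the methods and theorems, and Section 5 concludes. The proofs are in the appendices.

## 2. General Methodology

### 2.1. Setting

We observe $n$ independent copies of $(X,Y)$, where $X\sim P_X$ describes a policy and $Y\ge0$ is its claim cost. Write $\mu(x)=E(Y\mid X=x)$ and $m=EY>0$. The norm and inner product are those of $L^2(P_X)$. The candidate predictions $f_1,\dots,f_K$ are fixed functions, for example models fitted to a separate training set. Clipping to $[0,B]$ is denoted by $[\,\cdot\,]_0^B$.

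### 2.2. Measures of Prediction Accuracy

**Gini index.** The rank function of a prediction $g$ is
$$r_g(x)=P\{g(X)<g(x)\}+\tfrac12P\{g(X)=g(x)\}.$$
With $(X',Y')$ an independent copy of $(X,Y)$, put
$$\Gamma(g)=E[Y(r_g(X)-\tfrac12)]=\tfrac14E[(Y-Y')\operatorname{sign}(g(X)-g(X'))].\tag{1}$$
The population version of the normalized Gini index in Ye et al. is $\Gamma(g)/\gamma$, where $\gamma=E|Y-Y'|/4$. Since $\gamma$ does not depend on $g$, we state results for $\Gamma$. If $P(Y=0)\ge1/2$, then $m/4\le\gamma\le m/2$.

**Other measures.** Define
$$\mathrm{MSE}(g)=E(Y-g(X))^2,\qquad \mathrm{ReMSE}(g)=\mathrm{MSE}\Big(\frac{m\,g}{Eg}\Big),$$
$$\mathrm{SUM}(g)=\frac{Eg-m}{m},\qquad \mathrm{MAE}(g)=E|Y-g(X)|.$$
The first two are the squares of RMSE and rebalanced RMSE. Up to a term free of $g$, $\mathrm{MSE}(g)$ equals $\|\mu-g\|^2$.

**Remark 1.** For binary $Y$, the normalized Gini index is $2\,\mathrm{AUC}-1$ and MSE is the Brier score. Our results apply to this pair as well.

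## 3. Performances of Weighted Averages

The simple average, constrained linear regression, quantile regression, ARM and ARM-Tweedie all return linear combinations of the candidates. Some of them did well under several measures in the study of Ye et al. The next result shows that this cannot be guaranteed, however the weights are chosen.

**Proposition 1.** *There are a distribution with $P(Y>0\mid X)\le0.05$ and two candidates with the following property. For all real $w_1,w_2$ and all monotone $\varphi$, the prediction $g=\varphi(w_1f_1+w_2f_2)$ satisfies*
$$\mathrm{MSE}(g)\ge\mathrm{MSE}(f_1)+1.6\qquad\text{or}\qquad\Gamma(g)\le\Gamma(f_2)-0.07.$$

The obstacle for MAE affects every method.

**Proposition 2.** *If $P(Y>0\mid X)\le\pi<1/2$, then every prediction satisfies*
$$\mathrm{MAE}(g)\ge m+(1-2\pi)\,m\,(1+\mathrm{SUM}(g)).$$

A candidate close to zero has MAE close to $m$, so no prediction with a small SUM error can match it. We therefore work with the other four measures.

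## 4. Model Combination

### 4.1. Rank Transfer

Suppose that $f$ has a good MSE and $s$ has a good Gini index. We first explain the construction at the population level. Let $\Pi$ be the set of *soft ranks*, that is, functions $u$ with $E\phi(u(X))\le\int_0^1\phi$ for every convex $\phi$. This is a closed convex set containing all rank functions. For $\lambda>0$, define
$$u_\lambda=\operatorname{Proj}_\Pi(r_s+f/\lambda),\qquad e_\lambda=\lambda(r_s-u_\lambda),\qquad g_\lambda=f+e_\lambda.\tag{2}$$
The projection inequality reads
$$\langle g_\lambda,v-u_\lambda\rangle\le0\quad\text{for all }v\in\Pi.\tag{3}$$
It says that $u_\lambda$ is the rank of $g_\lambda$ under some rule for breaking ties. Expanding a square, and taking $v=r_s$ in (3), we obtain
$$\mathrm{MSE}(g_\lambda)-\mathrm{MSE}(f)=-2\langle\mu-g_\lambda,e_\lambda\rangle-\|e_\lambda\|^2,\tag{4}$$
$$\langle\mu,r_s-u_\lambda\rangle\le\lambda^{-1}\langle\mu-g_\lambda,e_\lambda\rangle.\tag{5}$$
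The left side of (5) is the loss in $\Gamma$. One number thus controls both losses, with opposite signs, and where it vanishes neither measure is harmed.

Fix a failure probability $\delta\le1/8$. With $\sigma$ as in Assumption 1 below, put
$$\varepsilon=\sigma\sqrt{\frac{\log(1/\delta)}{n}},\qquad \varepsilon_K=\sigma\sqrt{\frac{\log(K/\delta)}{n}}.$$

**Algorithm 1 (rank transfer).** Measure costs in units such that $\sigma=1$. Fix $\eta\in(0,1)$, and let $C_1$ be a large absolute constant.

1. Replace $f$ by $[f]_0^1$. On half of the data, compute the empirical rank function $q$ of $s$. Let $P_N$ denote the average over the other $N$ observations, and put $\tilde Y=\min(Y,1/\varepsilon)$.
2. For $\lambda>0$, let $z=f+\lambda q$. Project $(z(X_i)/\lambda)_{i\le N}$ onto $\Pi_N$, the convex hull of the permutations of $((i-\frac12)/N)_{i\le N}$. Call the result $u$, and put
$$g=[z-\lambda u]_0^1,\qquad \hat\rho(\lambda)=P_N[(\tilde Y-g)(q-u)].$$
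3. Take the smallest $\lambda\in[\eta,1/\varepsilon]$ with $\hat\rho(\lambda)\le C_1\varepsilon$, or $1/\varepsilon$ if there is none.
4. Within each level set of $g$ in the sample, compute the isotonic regression $\iota$ of $\tilde Y$ on $z$. Let $t$ be the empirical rank of the pair $(g,\iota)$ in lexicographic order.
5. Extend $u$ and $t$ as functions of $z$, linearly between sample points and constantly beyond them. Output $\hat g=g+\eta t$.

**Remark 2.** The projection in step 2 takes one sort and one isotonic regression. It is the soft rank operator of Blondel et al. (2020). The output is nondecreasing in both $f(x)$ and $s(x)$.

**Assumption 1.** $E(Y^2\mid X)\le\sigma^2$ almost surely, for a known $\sigma$.

**Theorem 1.** *There are absolute constants $C,c>0$ such that the following holds under Assumption 1 when $n\ge C\log(1/\delta)$.*

*(a) For any $f$ and $s$, with probability at least $1-\delta$, Algorithm 1 gives*
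$$\mathrm{MSE}(\hat g)\le\mathrm{MSE}(f)+5\eta\sigma^2,\qquad\Gamma(\hat g)\ge\Gamma(s)-C\varepsilon.$$
*Here $\eta$ may be arbitrarily small.*

*(b) Suppose that $P_X$ is known and that ties may be broken by an arbitrarily small random perturbation of each premium. For any $f$ and $s$, a bisection along the path (2) gives, with probability at least $1-\delta$,*
$$\mathrm{MSE}(\hat g)\le\mathrm{MSE}(f)+C\varepsilon^2,\qquad\Gamma(\hat g)\ge\Gamma(s).$$

*(c) Even in the setting of (b), no method guarantees for all $f$, $s$ and distributions that, with probability at least $1-\delta$,*
$$\mathrm{MSE}(\hat g)\le\mathrm{MSE}(f)+c\varepsilon^2,\qquad\Gamma(\hat g)\ge\Gamma(s)-c\varepsilon.$$

In general, the difference between two predictions under either measure can be estimated only to order $n^{-1/2}$. Part (b) nevertheless matches one benchmark exactly and the other to order $n^{-1}$. It needs no margin condition and no relation between $f$, $s$ and $\mu$.

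### 4.2. Combining $K$ Candidates

Write $\hat E$ for the median-of-means estimate on the subsample in use, as specified in Appendix A. The estimated best scale of a prediction $g$ is $\hat c(g)=\hat E(Yg)/\overline{g^2}$, where the bar denotes the subsample average.

**Algorithm 2.** Split the data into five equal parts, one for each step. The constant $\Lambda$ is that of Assumption 2 below.

1. Compute $\hat m=\hat EY$ and $B=2\Lambda\hat m$. For each $k$, compute $\hat c(f_k)$ and the empirical rank function $q_k$ of $f_k$.
2. Compute $\hat\Gamma_k=\hat E[Y(q_k-\frac12)]$. Let $\hat k$ maximize it, and put $\hat\Delta_k=\hat\Gamma_{\hat k}-\hat\Gamma_k$. Define
$$h_0=\hat m,\qquad h_k=\big[\hat c(f_k)f_k+2\hat\Delta_k(q_{\hat k}-q_k)\big]_0^B.$$
3. For $0\le i,j,k\le K$, put $Q_{jki}=(h_j-h_k)^2+(h_j-h_i)^2$ and
$$W_{jki}=\big(Y-\tfrac12(h_j+h_k)\big)^2-(Y-h_i)^2+Q_{jki}/16.$$
Choose $(j,k)$ to minimize $\max_i\hat EW_{jki}$, and let $f=(h_j+h_k)/2$.
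4. Apply Algorithm 1 to $f$ and $s=f_{\hat k}$ with $\eta=1/n$. Call the result $g_0$.
5. Put $g=[g_0]_0^B$ and $g_1=\hat c(g)g$. Let $g_2=(g_1-\tau)_+$, where $\tau$ makes the subsample average of $g_2$ equal to $\hat m$. Output
$$\hat g=g_2+\frac{\sigma}{n}\,\frac{1}{1+e^{-g_0/\sigma}}.$$

**Remark 3.** Step 2 turns disagreement between predictions into a gain in squared error, in the spirit of Roth et al. (2023). Step 3 is a variant of the two-point aggregates of Audibert (2007) and Mendelson (2019). The last term in step 5 makes $\hat g$ a strictly increasing function of $g_0$.

**Assumption 2.** For a known $\Lambda$, we have $\mu\le\Lambda m$ and $0\le f_k\le\Lambda Ef_k$, with $0<Ef_k<\infty$, for every $k$.

The candidates may have arbitrary scales, and no positive lower bound is imposed on them or on $\mu$. Let $\Delta_k=\max_j\Gamma(f_j)-\Gamma(f_k)$ be the Gini deficit of candidate $k$.

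**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. There are $C,c>0$, depending only on $\Lambda$, with the following property. If $\varepsilon_K\le cm$, then with probability at least $1-\delta$ the output of Algorithm 2 is positive and satisfies*
$$\max\{\mathrm{MSE}(\hat g),\mathrm{ReMSE}(\hat g)\}\le\min_k\Big\{\min_{a\ge0}\mathrm{MSE}(af_k)-\Delta_k^2\Big\}+C\varepsilon_K^2,\tag{6}$$
$$\Gamma(\hat g)\ge\max_k\Gamma(f_k)-C\varepsilon_K,\tag{7}$$
$$|\mathrm{SUM}(\hat g)|\le C\varepsilon/m.\tag{8}$$
*The same holds if step 4 uses the method of Theorem 1(b). In that case $\Gamma(\hat g)\ge\max_k\Gamma(f_k)$, provided every nonzero $\Delta_k$ exceeds $C\varepsilon_K$.*

The benchmark in (6) is at most both $\min_k\mathrm{MSE}(f_k)$ and $\min_k\mathrm{ReMSE}(f_k)$. None of the four rates can be improved, even by a method that ignores the other three measures.

**Theorem 3.** *Let $K\ge2$ and $\varepsilon_K\le m_0\le\sigma/3$. For any method and any one of the following events, there are candidates and a distribution under which the event has probability greater than $\delta$:*
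$$\mathrm{MSE}(\hat g)\ge\min_k\mathrm{MSE}(f_k)+\frac{\varepsilon_K^2}{200},\qquad \mathrm{ReMSE}(\hat g)\ge\min_k\mathrm{ReMSE}(f_k)+\frac{\varepsilon_K^2}{200},$$
$$\Gamma(\hat g)\le\max_k\Gamma(f_k)-\frac{\varepsilon_K}{160},\qquad|\mathrm{SUM}(\hat g)|\ge\frac{\varepsilon}{10m}.$$
*They satisfy Assumptions 1 and 2 with $\Lambda=3/2$, and $|m-m_0|\le m_0/10$.*

**Remark 4.** When claim sizes have a common scale and a bounded coefficient of variation, the smallest valid $\sigma$ makes $nm^2/\sigma^2$ of the order of the expected number of claims. The condition in Theorem 2 then asks for a multiple of $\log(K/\delta)$ claims, however rare claims are.

## 5. Conclusions and Discussion

We return to the three questions of Section 1.

**Must the combination method depend on the measure?** Not for the Gini index, RMSE, rebalanced RMSE and SUM. One premium is minimax optimal for all four. In general it must lie outside the class of recalibrated weighted averages. MAE is incompatible with SUM when claims are rare, which supports the advice of Ye et al. against using it.

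**What does a second measure cost?** The cost is of order $n^{-1/2}$ in the Gini index or, in the setting of Theorem 1(b), of order $n^{-1}$ in MSE. Since $f$ and $s$ are arbitrary, this also applies to combining for improvement. For instance, $f$ may be a constrained linear regression and $s$ a boosted ranking model. Part (b) preserves any guarantee available for $s$, including fast rates under margin conditions.

**Can combining help when one candidate dominates in the Gini index?** Yes, unless a rescaling of that candidate is already nearly best in MSE. By (6), if every candidate with a nearly optimal MSE has a Gini deficit well above $\varepsilon_K$, the combination has a strictly smaller MSE than all candidates. By (7), it also keeps the dominant Gini index up to the minimax error.

We have not optimized the constants or tested the algorithms on data. We do not know whether Theorem 1(b) holds with unknown $P_X$ or with deterministic tie-breaking. It would also be useful to match entire Lorenz curves at the same rates.

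## Appendix A. Proof of Theorem 1(a) and (b)

We use three standard bounds for a sample of size $n$. Each holds with probability at least $1-\delta$.

- **Median of means** (see Lugosi and Mendelson 2019). If $n\ge C\log(1/\delta)$, the median of $\lceil8\log(1/\delta)\rceil$ block averages of $W$ is within $C\sqrt{EW^2\log(1/\delta)/n}$ of $EW$.
- **DKW inequality** (Massart 1990). An empirical distribution function is uniformly within $\sqrt{\log(2/\delta)/(2n)}$ of the true one.
- **VC bound** (van der Vaart and Wellner 1996, Theorem 2.14.1, combined with Bousquet 2002). If $0\le W\le b$, then uniformly over sets $A$ in a class of fixed VC dimension, the sample average of $W1_A$ is within $C\sqrt{EW^2\log(1/\delta)/n}+Cb\log(1/\delta)/n$ of its mean.

When several bounds are needed, $\delta$ is divided among them. In Algorithm 2, $\hat m$ is computed at level $\delta/C$ and every other median of means at level $\delta/(CK^3)$. The value of $C$ may change from line to line. Since $0\le\mu\le\sigma$, clipping $f$ to $[0,\sigma]$ does not increase its MSE, and we assume in this appendix that it has been clipped.

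### A.1. Proof of Part (a)

Take $\sigma=1$ and condition on the first half of the data.

*Structure of the projection.* The vector $u$ maximizes the inner product with $z-\lambda u$ over $\Pi_N$. It is therefore an average of vertices that order the sample consistently with $z-\lambda u$. Consequently $u$ and $z-\lambda u$ are similarly ordered, and both are nondecreasing functions of $z=(z-\lambda u)+\lambda u$. The same vertices order the sample consistently with $g$, so
$$P_N[g(v-u)]\le0\quad\text{for all }v\in\Pi_N.\tag{9}$$
After the extension in step 5, each of $u$, $g$ and $t$ is a nondecreasing function of $z$ with values in $[0,1]$.

*A good event.* Let $\mathcal C$ be the class of intersections of at most two half-planes, open or closed, in the coordinates $(f,q)$. Its VC dimension is bounded by an absolute constant. We have $E\tilde Y^2\le1$, $\tilde Y\le1/\varepsilon$ and $E(Y-\tilde Y)\le\varepsilon$. The VC bound gives
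$$\sup_{A\in\mathcal C}\big\{|P_N\tilde Y1_A-EY1_A|+|P_N1_A-E1_A|\big\}\le C\varepsilon.\tag{10}$$
By integrating over level sets, we may replace $1_A$ in (10) by a product of two $[0,1]$-valued monotone functions of linear forms in $(f,q)$.

Let $r_{s,N}\in\Pi_N$ be the empirical rank of $s$ in the second half. DKW puts both $q$ and $r_{s,N}$ uniformly within $C\varepsilon$ of $r_s$. Bernstein's inequality gives $P_N\tilde Y^2\le C$, because $\tilde Y^2\le\varepsilon^{-2}$ and $E\tilde Y^4\le\varepsilon^{-2}$. We work on the event where all these bounds hold, which has probability at least $1-\delta$.

*Choice of $\lambda$.* Put $\rho(\lambda)=\langle\mu-g,q-u\rangle$. By (10), $|\hat\rho(\lambda)-\rho(\lambda)|\le C_1\varepsilon$ for all $\lambda$, if $C_1$ is large enough. Projections are nonexpansive, so at $\lambda=1/\varepsilon$ we have, in the empirical norm,
$$\|u-r_{s,N}\|_N\le\|q+\varepsilon f-r_{s,N}\|_N\le C\varepsilon.$$
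Cauchy–Schwarz then gives $\hat\rho(1/\varepsilon)\le C_1\varepsilon$, after enlarging $C_1$. The function $\hat\rho$ is continuous. Hence the selected $\lambda$ satisfies $\hat\rho(\lambda)\le C_1\varepsilon$, with equality unless $\lambda=\eta$. In particular, either $\rho(\lambda)\ge0$ or $\lambda=\eta$.

*Mean square error.* The function $g$ is $f+\lambda(q-u)$ clipped to an interval that contains the values of $\mu$. Thus $(\mu-g)(g-f)\ge\lambda(\mu-g)(q-u)$ pointwise. Since $|\rho|\le1$,
$$\mathrm{MSE}(f)-\mathrm{MSE}(g)=2\langle\mu-g,g-f\rangle+\|g-f\|^2\ge2\lambda\rho(\lambda)\ge-2\eta.$$
Adding $\eta t$ costs at most $3\eta$ more.

*Gini index.* On each level set $A$ of $g$ in the sample,
$$\sum_A\tilde Yu\le\sum_A\iota u\le\sum_A\iota t=\sum_A\tilde Yt.$$
The first inequality holds because $\iota$ is the projection of $\tilde Y$ onto the cone of nondecreasing functions of $z$, and this cone contains $u$. For the second, $u$ on $A$ is an average of permutations of the ranks allotted to $A$, while $t$ arranges those ranks in the order of $\iota$. The equality holds because $\iota$ is the average of $\tilde Y$ on each of its level sets, where $t$ is constant.

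Summing over $A$ and using (9) with $v=r_{s,N}$ gives
$$P_N\tilde Y(q-t)\le P_N\tilde Y(q-u)=\hat\rho(\lambda)+P_N[g(q-u)]\le C\varepsilon.$$
The empirical rank of $\hat g$ on the sample is $t$. Since $\hat g$ is monotone in $z$, (10) shows that $|t-r_{\hat g}|\le C\varepsilon$ on the sample, and (10) also applies to the function $r_{\hat g}$. Therefore
$$EYr_{\hat g}\ge P_N\tilde Yt-C\varepsilon\ge P_N\tilde Yq-C\varepsilon\ge EYr_s-C\varepsilon.\qquad\square$$

### A.2. Two Lemmas on Soft Ranks

The set $\Pi$ is convex and consists of $[0,1]$-valued functions. It is closed by bounded convergence along subsequences.

**Lemma A1.** *Every rank function lies in $\Pi$, and for $g\in L^2$ the function $r_g$ maximizes $\langle g,\cdot\rangle$ over $\Pi$. If $u$ is any maximizer, there is a uniform variable $U$, drawn given $X$ independently of $Y$, such that $\Gamma(g+\eta U)=\langle\mu,u\rangle-m/2$ for every $\eta>0$.*

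*Proof.* Breaking the ties of $g(X)$ uniformly at random produces a uniform rank that is comonotone with $g(X)$ and has conditional mean $r_g(X)$. Jensen's inequality gives $r_g\in\Pi$.

Conversely, Strassen's (1965) theorem states that two laws in convex order admit a martingale coupling. Each $u\in\Pi$ can thus be written as $E(U\mid X)$ with $U$ uniform. By Hoeffding's covariance formula, $E[g(X)U]$ is maximal among uniform $U$ exactly when $g(X)$ and $U$ are comonotone. This proves that $r_g$ is a maximizer. If $u$ is a maximizer, its $U$ is comonotone with $g(X)$, so the rank of $g(X)+\eta U$ is $U$. Finally, $EYU=\langle\mu,u\rangle$. $\square$

The next lemma specializes a familiar monotonicity argument for regularization paths.

**Lemma A2.** *The path $e_\lambda$ extends continuously to $[0,\infty]$, with $e_0=0$, $\|e_\lambda\|\le\|f\|$ and*
$$\|e_\lambda-e_{\lambda'}\|^2\le\|e_{\lambda'}\|^2-\|e_\lambda\|^2\qquad(\lambda\le\lambda').\tag{11}$$
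*Moreover, (3) holds at $\lambda=\infty$ with $u_\infty=r_s$.*

*Proof.* Taking $v=r_s$ in (3) gives $\langle f+e_\lambda,e_\lambda\rangle\le0$, so $\|e_\lambda\|\le\|f\|$. Adding two instances of (3) gives $\langle e_\lambda-e_{\lambda'},e_\lambda/\lambda-e_{\lambda'}/\lambda'\rangle\le0$. This rearranges to
$$\|e_\lambda-e_{\lambda'}\|^2\le\frac{\lambda'-\lambda}{\lambda'+\lambda}\big(\|e_{\lambda'}\|^2-\|e_\lambda\|^2\big).$$
Hence the norm is nondecreasing, (11) holds, and the path is continuous on $(0,\infty)$ and Cauchy at infinity. Continuity at zero follows from $|e_\lambda|\le\lambda$. As $\lambda\to\infty$, we have $u_\lambda=r_s-e_\lambda/\lambda\to r_s$, so (3) passes to the limit. $\square$

### A.3. Proof of Part (b)

Parametrize the path by $t=\|e_\lambda\|^2\in[0,T]$, where $T=\|e_\infty\|^2$. Use $\lambda=\infty$ for $t=T$ and a finite positive $\lambda$ for $0<t<T$. Write $e(t)$ and $g(t)$ for the corresponding functions. By (11),
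$$\|e(t)-e(t')\|^2\le|t-t'|.\tag{12}$$
Divide the data into $V=\lceil8\log(1/\delta)\rceil$ blocks of size $b=\lfloor n/V\rfloor$. Put
$$a=1152\,\sigma/\sqrt b\le C\varepsilon,\qquad w(t)=a^2+t,\qquad F(t)=\langle\mu-g(t),e(t)\rangle+w(t)/4.$$
The function $F$ is continuous and $F(0)>0$. Its only unknown term is $\langle\mu,e(t)\rangle$. Define $\hat F$ by replacing this term with the median of the block averages of $Ye(t)(X)$.

*The procedure.* Start at $t_0=T$, and stop if $\hat F(T)\ge-w(T)/8$. Otherwise put $t_1=T/2$. At step $i\ge1$, stop if $|\hat F(t_i)|\le w(t_i)/8$. If not, put $t_{i+1}=t_i\pm T2^{-i-1}$, with the plus sign when $\hat F(t_i)>0$. At the stopping point $t$, output $\hat g=g(t)+\eta U$. Here $0<\eta\le\sigma/n$, and $U$ is given by Lemma A1 for the corresponding $u_\lambda$.

*Estimation error.* Let $(t_i^\circ)$ be the deterministic sequence obtained by using $F$ in place of $\hat F$ and never stopping. We claim that, with probability at least $1-\delta$,
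$$|\hat F(t_i^\circ)-F(t_i^\circ)|\le w(t_i^\circ)/16\quad\text{for all }i\ge0.\tag{13}$$
Let $Z(t)$ be the error of one block average. Then $Z(0)=0$, and Assumption 1 and (12) give
$$E|Z(t)-Z(t')|\le\sigma\sqrt{|t-t'|/b}.$$
Put $d_i=T2^{-i}$, and let $I\le\infty$ be the first $i\ge1$ with $F(t_i^\circ)>0$. Then $t_i^\circ=d_i$ for $i\le I$, and $t_i^\circ\ge d_I$ for $i>I$. Also $|t_i^\circ-t_{i-1}^\circ|=d_i$. The triangle inequality yields
$$E\sup_i\frac{|Z(t_i^\circ)|}{w(t_i^\circ)}\le\frac{\sigma}{\sqrt b}\bigg(\sum_{i\ge0}\frac{\sqrt{d_i}}{a^2+d_i}+\sum_{i>I}\frac{\sqrt{d_i}}{a^2+d_I}\bigg)\le\frac{9\sigma}{a\sqrt b}=\frac1{128}.$$
Indeed, splitting the first sum at $d_i=a^2$ gives two geometric series, each at most $3.5/a$. The second sum is at most $2.5\sqrt{d_I}/(a^2+d_I)\le1.25/a$.

By Markov's inequality, the supremum is at most $1/16$ with probability at least $7/8$ in each block. By Hoeffding's inequality, this holds in more than half of the blocks except with probability $e^{-9V/32}\le\delta$. This proves (13).

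*Conclusion.* Assume (13). If the procedure stops at $T$, then $F(T)\ge-w(T)/4$. By (4), the loss in MSE is at most $w(T)-T=a^2$. Since $u_\infty=r_s$, Lemma A1 gives $\Gamma(\hat g)=\Gamma(s)$.

Otherwise $F(T)<0$. Until the procedure stops, $\hat F$ and $F$ have the same sign at the visited points, so $t_i=t_i^\circ$. This bisection sequence converges to a zero of $F$, and $w\ge a^2$. The procedure therefore stops after finitely many steps, at some $t\in(0,T)$ with $|F(t)|\le w(t)/4$. Equivalently,
$$-w(t)/2\le\langle\mu-g(t),e(t)\rangle\le0.$$
The left inequality and (4) bound the loss in MSE by $a^2$. The right inequality, (5) and Lemma A1 give $\Gamma(\hat g)\ge\Gamma(s)$.

In both cases $\|\mu-g(t)\|\le2\sigma$, so the perturbation adds at most $5\sigma^2/n$ to the MSE. $\square$

## Appendix B. Proof of Theorem 2

Constants may now depend on $\Lambda$. Each step is analyzed conditionally on the earlier subsamples. We use $m\le\sigma$, $\|\mu\|\le\Lambda m$ and $\varepsilon_K\le cm$, with $c$ sufficiently small.

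*Step 1.* We have $|\hat m-m|\le C\varepsilon\le m/2$. Thus $\Lambda m\le B\le3\Lambda m$, and clipping to $[0,B]$ never increases MSE. DKW gives $\|q_k-r_{f_k}\|_\infty\le C\varepsilon_K/\sigma$ for all $k$.

Suppose that $0\le g\le C\,Eg$ with $Eg>0$, and let $g^*$ be the projection of $\mu$ onto the multiples of $g$. The numerator of $\hat c(g)$ has error at most $C\varepsilon_K\|g\|$. By Hoeffding's inequality, its denominator has relative error at most $C\varepsilon_K/\sigma\le1/2$. Since $\|g^*\|\le\|\mu\|\le\sigma$, it follows that
$$\|\hat c(g)g-g^*\|\le C\varepsilon_K.\tag{14}$$
In particular, $\|\hat c(f_k)f_k\|\le Cm$. By orthogonality,
$$\mathrm{MSE}(\hat c(f_k)f_k)\le\min_{a\ge0}\mathrm{MSE}(af_k)+C\varepsilon_K^2.$$

*Step 2.* We have $|\hat\Gamma_k-\Gamma(f_k)|\le C\varepsilon_K$ for all $k$. Hence
$$\Delta_{\hat k}\le C\varepsilon_K,\qquad|\hat\Delta_k-\Delta_k|\le C\varepsilon_K.\tag{15}$$
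Put $v=q_{\hat k}-q_k$. Every rank function satisfies $\|r-\frac12\|^2\le1/12$, so $\|v\|^2\le1/2$ when $c$ is small. Lemma A1 gives $\langle f_k,r_{f_{\hat k}}-r_{f_k}\rangle\le0$. As $\hat c(f_k)\ge0$, we obtain
$$\langle\mu-\hat c(f_k)f_k,v\rangle\ge\Delta_k-C\varepsilon_K.$$
Adding $2\hat\Delta_kv$ therefore changes the MSE by at most
$$-4\hat\Delta_k(\Delta_k-C\varepsilon_K)+2\hat\Delta_k^2\le-\Delta_k^2+C\varepsilon_K^2.$$
Thus $\min_k\mathrm{MSE}(h_k)$ is bounded by the right side of (6).

*Step 3.* Write $R_i=\mathrm{MSE}(h_i)$. Assumption 1 and $B\le C\sigma$ give $EW_{jki}^2\le C\sigma^2EQ_{jki}$. For all triples, therefore,
$$|\hat EW_{jki}-EW_{jki}|\le C\varepsilon_K\sqrt{EQ_{jki}}\le EQ_{jki}/16+C\varepsilon_K^2.\tag{16}$$
Let $j$ minimize $R_j$, and let $k$ minimize $R_k-\|h_j-h_k\|^2/4$. For every $i$,
$$\mathrm{MSE}\Big(\frac{h_j+h_k}2\Big)=\frac{R_j+R_k}2-\frac{\|h_j-h_k\|^2}4\le R_i-\frac{EQ_{jki}}8.$$
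By (16), this pair has $\max_i\hat EW_{jki}\le C\varepsilon_K^2$, and hence so does the selected pair. Applying (16) to the selected pair gives $\mathrm{MSE}(f)\le\min_iR_i+C\varepsilon_K^2$.

*Step 4.* By either version of Theorem 1, $\mathrm{MSE}(g_0)\le\min_iR_i+C\varepsilon_K^2$. The same bound holds for $g=[g_0]_0^B$. The final output is strictly increasing in $g_0$, so $\Gamma(\hat g)=\Gamma(g_0)$. Theorem 1 and (15) now give (7) and the last assertion of the theorem. In the randomized version, we regard the tie-breaking variable as part of $X$ from here on.

*Step 5.* Comparison with $h_0$ gives $\|\mu-g\|^2\le\|\mu\|^2-m^2/2$. Thus $\langle\mu,g\rangle\ge m^2/4$ and $Eg\ge m/(4\Lambda)$. Consequently (14) applies to $g$, and $0\le g_1\le Cm$.

The function $g_2$ is monotone in $g$ and has oscillation at most $Cm$. DKW and the bound on $\hat m$ give
$$|Eg_2-m|\le C\varepsilon.\tag{17}$$
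Put $\beta=m/Eg_2$, so that $|\beta-1|\le C\varepsilon/m$ and $\|\beta g_1-g^*\|\le C\varepsilon_K$. The rebalanced version of $g_2$ is $p=(\beta g_1-\beta\tau)_+$. Since $Ep=m$ and $\mu\ge0$,
$$\langle\mu-p,\beta g_1-p\rangle=\langle\mu-p,\beta g_1-\beta\tau-p\rangle\le0.$$
With $D=\|p-\beta g_1\|$, this implies
$$\|\mu-p\|^2+D^2\le\|\mu-\beta g_1\|^2=\|\mu-g^*\|^2+\|g^*-\beta g_1\|^2\le\|\mu-g\|^2+C\varepsilon_K^2.\tag{18}$$
This is the required bound on $\mathrm{ReMSE}(g_2)$.

Next write $g_2=(1+\kappa)p$, where $|\kappa|\le C\varepsilon/m$. The map $v\mapsto\langle\mu-v,v\rangle$ vanishes at $g^*$, and $\mu$, $p$ and $g^*$ all have norm at most $Cm$. Hence $|\langle\mu-p,p\rangle|\le Cm(D+\varepsilon_K)$. By (18),
$$\begin{aligned}\|\mu-g_2\|^2&=\|\mu-p\|^2-2\kappa\langle\mu-p,p\rangle+\kappa^2\|p\|^2\\&\le\|\mu-g\|^2-D^2+C\varepsilon_KD+C\varepsilon_K^2\le\|\mu-g\|^2+C\varepsilon_K^2.\end{aligned}$$

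The last term of $\hat g$ changes $g_2$ and its rebalanced version by at most $C\sigma/n$ in norm. It changes the two squared errors by at most $C\sigma^2/n$ and the mean by at most $\sigma/n$. This proves (6), and (17) gives (8). $\square$

## Appendix C. Proofs of the Negative Results

### C.1. A Testing Bound

Let $m_0\le\sigma/3$ and $S=\sigma^2/(2m_0)$. Given a mean function with values in $[m_0/2,3m_0/2]$, let $Y=S$ with conditional probability $\mu(X)/S\le1/3$, and let $Y=0$ otherwise. Assumption 1 holds. Bounding the Kullback–Leibler divergence by the chi-square divergence shows that two such models with the same $P_X$ have sample divergence at most $8n\|\mu-\mu'\|^2/\sigma^2$.

Consider $M\ge2$ such models, with mean functions at pairwise distance at most $2d$, where
$$d=\frac{\sigma}{10}\sqrt{\frac{\log(M/\delta)}{n}}.$$
Then there are no disjoint events $A_1,\dots,A_M$ with $P_k(A_k)\ge1-\delta$ for all $k$. Otherwise some $k\ne1$ would have $P_1(A_k)\le\delta/(M-1)$, and data processing would give the contradiction
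$$0.32\log\frac M\delta\ge\mathrm{KL}(P_k\|P_1)\ge(1-\delta)\log\frac{M-1}{\delta}-\log2\ge\frac13\log\frac M\delta.$$

### C.2. Proof of Theorem 1(c)

Let $X$ be uniform on $\{-1,1\}$, and put $m_0=\sigma/3$, $d=\varepsilon/10$ and $\mu_\pm(x)=m_0\pm dx$. Take $f=\mu_+$ and $s=\mu_-$.

Suppose that a possibly randomized prediction satisfies $\|g-\mu_+\|^2\le d^2/8$. Then $P\{g(1)\le m_0\}+P\{g(-1)\ge m_0\}\le1/4$. By (1), under $\mu_-$ we have $\Gamma(g)<0$, while $\Gamma(s)=d/4$. So an MSE loss of at most $d^2/8$ under $\mu_+$ and a Gini loss of at most $d/4$ under $\mu_-$ define disjoint events. Section C.1 completes the proof. $\square$

### C.3. Proof of Theorem 3

Let $X$ be uniform on $\{-1,1\}^K$, put $d=\varepsilon_K/10$, and take $f_k(x)=m_0+dx_k$. In model $k$, let $\mu=f_k$.

Since $\|f_j-f_k\|^2=2d^2$ for $j\ne k$, a prediction has excess MSE below $d^2/2$ in at most one model. The same holds for ReMSE, because $m$ and $P_X$ are common to all models.

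In model $k$, the best value of $\Gamma$ is $d/4$. By (1), the values of $\Gamma(g)$ in models $j\ne k$ sum to at most
$$\frac d4\,E|X_j+X_k-X_j'-X_k'|=\frac{3d}8.$$
The Gini loss is therefore below $d/16$ in at most one model. Section C.1 gives the first three claims.

For SUM, use the two constant means $m_0\pm\varepsilon/10$. The inequality $|Eg-m|<\varepsilon/10$ holds in at most one of these models, and Section C.1 applies again. $\square$

### C.4. Proof of Proposition 1

Let $X$ take the values $1,2,3,4$ with probabilities $0.45,0.45,0.05,0.05$. Put
$$\mu=(1,2,10,20),\qquad f_1=(2,1,10,20),\qquad f_2=(1,2,20,10).$$
Let $Y=400$ with conditional probability $\mu(X)/400$, and $Y=0$ otherwise.

For $z=w_1f_1+w_2f_2$, we have $z(4)-z(3)=-10(z(2)-z(1))$. Hence $g(4)\le g(3)$ or $g(2)\le g(1)$. In the first case $\|\mu-g\|^2\ge2.5$, whereas $\|\mu-f_1\|^2=0.9$. In the second case, (1) gives $\Gamma(\mu)-\Gamma(g)\ge0.45^2/2>0.1$, whereas $\Gamma(\mu)-\Gamma(f_2)=0.025$. $\square$

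### C.5. Proof of Proposition 2

Pointwise, $|Y-g|\ge Y+|g|(1_{\{Y=0\}}-1_{\{Y>0\}})$. Take expectations, conditioning first on $X$, and use $E|g|\ge Eg=m(1+\mathrm{SUM}(g))$. $\square$
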